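# Learning Using Privileged Information: Optimal Weights and the Rate $n^{-2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Privileged information was introduced in the hope that a teacher could speed up learning from the rate $n^{-1/2}$ towards $n^{-1}$. Lapin, Hein and Schiele showed that the effect of such information on SVM+ can be reproduced by instance weights, and asked how weights should be chosen. We determine how much the best weights achieve. For the logistic loss in a Hilbert space, their worst-case excess risk over predictors of norm $B$ has exact order $(B^2/n)^{2/3}$. No kernel expansion on $n$ examples does better, whatever information is used to build it. Less smooth losses give every exponent between $1/2$ and $2/3$, and the hinge loss admits no acceleration. Up to a logarithm, the optimal rate is attained by weights computed from one privileged number per example. Finally, we exhibit a setting where weights are polynomially faster than SVM+, and another where soft labels are polynomially faster than weights.

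## 1 Introduction: teachers, instance weights, and learning rates

A kernel machine trained on $n$ examples competes with the best predictor of norm $B$ up to an excess risk of order $B/\sqrt n$. Without further information, this cannot be improved.

Vapnik and Vashist (2009) proposed that a teacher supply such information during training. Their framework is called learning using privileged information, and its main algorithm is SVM+. They motivated it with an idealized teacher who knows the optimal classifier. The basic question is how much faster such a teacher can make a kernel machine learn.

Lapin, Hein and Schiele (2014) connected this question to instance weights. Every SVM+ solution is a solution of a weighted SVM (WSVM), while some WSVM solutions cannot be reached by SVM+. They proposed choosing the weights to minimize the expected loss of the resulting classifier. With a smoothed hinge loss and a large validation set, they observed substantial gains. They did not determine whether the best weights change the learning rate, or whether the restriction imposed by SVM+ affects that rate.

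This paper answers both questions. The answer depends on the smoothness of the loss, and for smooth losses it is neither $n^{-1/2}$ nor $n^{-1}$.

### 1.1 Our contributions

- We prove that optimal weights give the rate $(B^2/n)^{2/3}$ for the logistic loss, with no assumption on the dimension, spectrum or label noise. For losses with a $\nu$-Hölder derivative, the exponent is $(1+\nu)/(2+\nu)$.
- We prove matching lower bounds for all kernel expansions on $n$ examples, even if the teacher also chooses the examples.
- We give a one-pass rule that computes weights from one privileged number per example. It attains the optimal rate up to a logarithm.
- We separate SVM+ from weights, and weights from soft labels, by polynomial factors.
- The sharp upper bound rests on a geometric result. In every trace-class seminorm, the convex hull of $n$ i.i.d. bounded vectors passes within $O(1/n)$ of their mean.

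Table 1 summarizes the rates.

| Loss | No teacher | Best SVM+ | Best WSVM | Best expansion |
|---|---|---|---|---|
| Hinge | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Smoothed hinge | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-2/3}$, up to a logarithm | $n^{-2/3}$ |
| Logistic | $n^{-1/2}$ | not determined | $n^{-2/3}$ | $n^{-2/3}$ |

*Table 1. Order of the worst-case excess risk for a fixed, sufficiently large $B$.*

### 1.2 Related work

The Oracle SVM bound of Vapnik and Vashist (2009) gives a fast rate for the classification error in finite dimension. Pechyony and Vapnik (2010) derive fast rates under assumptions on the correcting space, and Sharoni and Sabato (2023) show limits of that analysis. We study the convex risk, which is the criterion Lapin et al. use to define learned weights. Our lower bounds therefore do not contradict fast rates for the classification error.

Ma et al. (2018) consider a teacher who selects a subset of an i.i.d. sample. They prove acceleration for a Gaussian mean and for a threshold on the line, and leave general learners open. Hanneke et al. (2025) select weighted examples from the whole population, with budgets that depend on the dimension. Lopez-Paz et al. (2016) relate privileged information to distillation. Phuong and Lampert (2019) identify linear distillation with a projection, which we use in Section 4.4.

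Limits of kernel expansions and low-rank methods are studied by Warmuth and Vishwanathan (2005) and Cesa-Bianchi et al. (2015). Rudi et al. (2015) analyze expansions on random points for least squares when the risk has a minimizer in the space. We know of no earlier result giving the exponent $2/3$ for our problem, with either signed or nonnegative coefficients.

Hayakawa (2026) bounds the distance from the mean to a random convex hull by $O(d/n)$ in dimension $d$. Bullins et al. (2026) treat general norms through the fat-shattering dimension. Neumayer et al. (2026) obtain exact positive quadrature by sampling from an adapted density. The point of our Theorem 4 is a trace bound with an absolute constant and no logarithm. Its proof starts from a leave-one-out argument, as is usual for random convex programs (Calafiore and Campi, 2005).

The feedback in our algorithm is modelled on the self-balancing walk of Alweiss et al. (2021). Passing a teacher's margins to a student was proposed by Sharmanska et al. (2014).

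### 1.3 Organization

Section 2 defines the algorithms and the rates. Section 3 contains two approximation results. Section 4 presents the optimal rates and the two separations, Section 5 shows how to compute the weights, and Section 6 concludes. The proofs are collected in the Appendix.

## 2 Preliminaries

### 2.1 The setting and notation

Inputs are identified with their feature vectors, which lie in the unit ball of a separable infinite-dimensional Hilbert space. The sample $(x_i,y_i)_{i=1}^n$, with $y_i\in\{-1,1\}$, is drawn i.i.d. from $P$. We write $z=yx$ and

$$L(w)=\mathbb E\,\ell(\langle w,z\rangle),\qquad L_B=\min_{\|w\|\le B}L(w).$$

Throughout, $1\le B^2\le n$. The loss $\ell:\mathbb R\to[0,\infty)$ is convex, nonincreasing and 1-Lipschitz, and its right derivative at $0$ is negative. When it is differentiable, we put $a=-\ell'$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the loss.

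**Definition.** A loss is *$\nu$-smooth*, for $0<\nu\le1$, if $|\ell'(s)-\ell'(t)|\le\beta|s-t|^\nu$ for some $\beta$ and all $s,t$. It is *$\nu$-curved*, for $0\le\nu\le1$, if there are $t_0\ge0$ and $a_0,\kappa,r_0>0$ such that

$$\ell(t_0+r)\ge\ell(t_0)-a_0r+\kappa|r|^{1+\nu}\qquad\text{for }|r|\le r_0.\tag{2.1}$$

In both cases we write $\theta=(1+\nu)/(2+\nu)$.

The logistic loss $\log(1+\mathrm e^{-t})$ is 1-smooth with $\beta=1/4$. The hinge loss $\ell_0(t)=[1-t]_+$ is 0-curved, with $t_0=1$ and $a_0=\kappa=1/2$. For $0<\delta<1/2$, the smoothed hinge loss of Lapin et al. is the 1-smooth function

$$\ell_\delta(t)=\begin{cases}1-t-\delta,&t\le1-2\delta,\\ (1-t)^3(t-1+4\delta)/(16\delta^3),&1-2\delta<t<1,\\ 0,&t\ge1.\end{cases}$$

For a positive semidefinite operator $T$, let $\|d\|_T^2=\langle d,Td\rangle$.

### 2.2 The WSVM and SVM+ optimization problems

Given weights $c\in\mathbb R_+^n$, the WSVM returns

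$$w_c=\arg\min_w\ \tfrac12\|w\|^2+\sum_ic_i\,\ell(\langle w,z_i\rangle).\tag{2.2}$$

Given privileged features $\tilde x_i$ and parameters $C>0$, $\gamma\ge0$, the SVM+ solves

$$\min_{w,\tilde w,\tilde b}\ \tfrac12\big(\|w\|^2+\gamma\|\tilde w\|^2\big)+C\sum_i\xi_i\quad\text{s.t.}\quad\ell(\langle w,z_i\rangle)\le\xi_i=\langle\tilde w,\tilde x_i\rangle+\tilde b.\tag{2.3}$$

For the hinge loss these are the usual problems, with the classifier's offset treated as a constant feature. Theorem 6 and Proposition 8 also hold with an unpenalized offset.

**Lemma 1.** Every WSVM or SVM+ solution $w$ is a nonnegative combination of the $z_i$. Conversely, let $\ell$ be differentiable and $w=\sum_i\alpha_iz_i$ with $\alpha_i\ge0$. If $a(\langle w,z_i\rangle)>0$ whenever $\alpha_i>0$, then $w=w_c$ for

$$c_i=\alpha_i/a(\langle w,z_i\rangle),\qquad\text{with }c_i=0\text{ when }\alpha_i=0.\tag{2.4}$$

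### 2.3 The minimax rates

The ideal teacher knows $P$ and sees the sample. The rate of the best weights is

$$R_{\rm W}=\sup_P\Big(\mathbb E\inf_{c\in\mathbb R_+^n}L(w_c)-L_B\Big).$$

Define $R_+$ in the same way, with the infimum over the SVM+ solutions for all privileged features and parameters. Define $R_{\rm span}$ with the infimum over the span of $x_1,\dots,x_n$.

The last quantity bounds from below the rate of every method that obeys the representer theorem, whatever the teacher tells it. In particular, $R_{\rm span}\le\min(R_{\rm W},R_+)$.

Finally, let $R_0$ be the ordinary minimax excess risk of learners that see only the sample. The following baseline is standard.

**Proposition 2.** All four rates are $O(B/\sqrt n)$. For the hinge, smoothed hinge and logistic losses, $R_0\asymp B/\sqrt n$.

## 3 Approximation results

The teacher aims at the minimizer $u$ of the regularized risk, which is the mean of a bounded random vector. Our first result says that $u$ need not be approximated in the Hilbert norm. A trace-class seminorm suffices.

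For a number $N\ge B^2$, put

$$\lambda=B^{-2}(B^2/N)^\theta,\qquad\sigma=1/(\lambda N).\tag{3.1}$$

**Lemma 3.** Let $\ell$ be $\nu$-smooth and let $u$ minimize $L(w)+\frac\lambda2\|w\|^2$. Then $\lambda u=\mathbb E[a(\langle u,z\rangle)z]$. Moreover, there is $T\succeq0$ with $\operatorname{tr}T\le2$ such that, for all $d$,

$$L(u+\sigma d)-L_B\le(1+\beta)\big(1+\|d\|_T^2\big)(B^2/N)^\theta.$$

In such a seminorm, the sample average can have an error of order $n^{-1/2}$. The best convex combination is much more accurate.

**Theorem 4.** Let $g_1,\dots,g_n$ be i.i.d. in the unit ball of a separable Hilbert space, with mean $\mu$. For every trace-class $T\succeq0$,

$$\mathbb E\min_{g\in\operatorname{conv}\{g_1,\dots,g_n\}}\|g-\mu\|_T^2\le\frac{512\operatorname{tr}T}{(n+1)^2}.$$

The order is optimal, as is seen by taking $g_i$ uniform on $2n$ orthonormal vectors and $T$ the identity on their span.

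## 4 Relation between weights and privileged information

### 4.1 Weights accelerate learning

**Theorem 5.** If $\ell$ is $\nu$-smooth, then

$$R_{\rm span}\le1025\,(1+\beta)\,(B^2/n)^\theta.$$

If $\ell$ is also strictly decreasing, the same bound holds for $R_{\rm W}$.

The exponent comes from balancing the cost of regularization, $\lambda B^2$, against the cost of approximation, $(\lambda n)^{-(1+\nu)}$. Losses with a flat part need more care, since an example in the flat part has no influence whatever its weight. They are covered by Theorem 10.

### 4.2 No privileged information does better

**Theorem 6.** Let $\ell$ be $\nu$-curved and $B\ge4t_0$.

1. There is a finitely supported $P$ such that every $w$ in the span of any $n$ inputs from its support satisfies
$$L(w)-L_B\gtrsim(B^2/n)^\theta.$$
2. For each $B'\ge B$, there is a finitely supported $P$ for which every such $w$ with $\|w\|\le B'$ satisfies
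$$L(w)-L_B\gtrsim B^2/(B'\sqrt n).$$

Furthermore, every loss of Section 2.1 is 1-curved.

Combining the bounds gives the main result.

**Corollary 7 (The Optimal Rate).** Let $B$ be at least a constant depending on the loss.

1. For every strictly decreasing 1-smooth loss, including the logistic loss,
$$R_{\rm W}\asymp R_{\rm span}\asymp(B^2/n)^{2/3}.$$
2. For a strictly decreasing loss that is $\nu$-smooth and $\nu$-curved, both rates have order $(B^2/n)^{(1+\nu)/(2+\nu)}$.
3. For the hinge loss, $R_0\asymp R_+\asymp R_{\rm W}\asymp R_{\rm span}\asymp B/\sqrt n$.

*Proof.* Combine Proposition 2 with Theorems 5 and 6. ∎

Every exponent in $(1/2,2/3]$ occurs. Indeed, part 2 applies with $t_0=0$ to

$$\ell(t)=\int_t^\infty\frac{ds}{1+\exp(\operatorname{sign}(s)|s|^\nu)}.$$

No loss of Section 2.1 has a larger exponent.

The upper bound uses random examples, while the lower bound allows chosen ones. Taking $P$ to be an empirical distribution gives a statement about data selection. A uniform subsample of $O(B^2\varepsilon^{-3/2})$ points can be weighted so that logistic regression has expected excess loss at most $\varepsilon$ on the full data set. In the worst case, no selection rule improves this order.

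Part 2 of Theorem 6 shows that acceleration requires a large norm. Predictors of norm $O(B)$ remain at the rate $B/\sqrt n$. Reaching the exponent $2/3$ requires norms of order at least $B(n/B^2)^{1/6}$.

### 4.3 Is SVM+ as fast as WSVM?

Lapin et al. (Section 4.5) raised the possibility that the best weights lie outside the reach of SVM+. For their smoothed hinge loss this happens, and it changes the exponent.

**Proposition 8.** For $\ell_\delta$ with $0\le\delta<1/2$,

$$R_+\ge\frac{1-2\delta}{64\sqrt n}.$$

The bound already holds in dimension one.

For fixed $B$ and $\delta>0$, Theorem 10 gives $R_{\rm W}=O((\log n/n)^{2/3})$. No choice of privileged features closes this gap.

### 4.4 Can weights replace soft labels?

Corollary 7 shows that, over all distributions, weights are as good as any use of privileged information by a kernel machine. This fails when the comparator is an unconstrained minimizer of the risk.

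**Theorem 9.** Consider the logistic loss, $B\ge2$, and the distributions for which $L$ has a global minimizer $w^\star$ with $\|w^\star\|\le B$.

1. From the soft labels $\langle w^\star,x_i\rangle$, one can compute an expansion on the sample with expected excess risk at most $B^2/(8n)$.
2. For one such distribution, every WSVM and SVM+ solution on every sample of size $n$ has excess risk $\gtrsim(B^2/n)^{2/3}$.

Part 1 is a standard projection argument. Part 2 shows that the nonnegativity of the weights has a polynomial cost.

## 5 How to compute the weights

The weights in Theorem 5 use the covariance operator of $P$. We now give a rule that uses only i.i.d. triples $(x_i,y_i,m_i)$, where the privileged feature $m_i$ is a real number.

Let $\ell$ be $\nu$-smooth. Put $p=2\log(\mathrm en)$, $\eta=\kappa_0/p$ and $N=\eta n$, where $\kappa_0\le1$ is a small absolute constant. If $N<B^2$, return $c=0$. Otherwise define $\lambda$ and $\sigma$ by (3.1).

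### 5.1 The privileged feature

We first leave a gap before the flat part of the loss. Let $t_*=\sup\{t:a(t)>0\}$, and set

$$\bar a(t)=\min\big\{a(t),\,2\beta[t_*-\sigma-t]_+^\nu\big\},\qquad\bar\ell(t)=\ell(t)+\int_{-\infty}^t(a-\bar a).$$

If $t_*=\infty$, this means $\bar a=a$ and $\bar\ell=\ell$.

The teacher finds the minimizer $u$ of $\mathbb E\,\bar\ell(\langle w,z\rangle)+\frac\lambda2\|w\|^2$ and reports the margins $m_i=\langle u,z_i\rangle$.

### 5.2 The weights

The student tries to have built $(t/n)u$ after $t$ examples. It raises the coefficient of an example on which it is behind this schedule, and lowers it when it is ahead. Starting from $w_0=0$, it computes, for $t=1,\dots,n$,

$$r_t=\frac{\langle w_{t-1},z_t\rangle-\frac{t-1}{n}m_t}{\sigma},\qquad\alpha_t=\frac{\bar a(m_t)(1-r_t)}{\lambda n},\qquad w_t=w_{t-1}+\alpha_tz_t.\tag{5.1}$$

If $w_n$ and $\alpha$ satisfy the conditions of Lemma 1, it returns the weights (2.4). Otherwise it returns $c=0$. This takes $O(n^2)$ kernel evaluations and operations.

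**Theorem 10.** For every $\nu$-smooth loss and every $P$, these weights satisfy

$$\mathbb E\,L(w_c)-L_B\lesssim\Big(\frac{B^2\log(\mathrm en)}{n}\Big)^{(1+\nu)/(2+\nu)}.$$

## 6 Conclusion

For smooth convex losses, a teacher can improve the exponent of a kernel machine from $1/2$ to $2/3$, and no further. Instance weights suffice for this, and they can be computed from the teacher's margins. For the hinge risk, no teacher improves the worst-case rate.

Two questions remain open. We do not know whether the logarithm in Theorem 10 is needed for losses with a flat part. We also do not know the exponent of SVM+ for the logistic loss, which lies between $1/2$ and $2/3$.

## Appendix A. The inequalities used

Besides elementary facts, we use the following results.

**Determinants.** Let $T\succeq0$ be compact, with eigenvalues $\tau_1\ge\tau_2\ge\cdots$, and let $v_i,v_j'$ lie in the unit ball. Then

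$$\big|\det(\langle v_i,T^{1/2}v_j'\rangle)_{i,j\le k}\big|\le\prod_{i\le k}\sqrt{\tau_i}.\tag{A.1}$$

Indeed, the right side is the norm of the $k$-th exterior power of $T^{1/2}$, and both wedge products have norm at most one by Hadamard's inequality.

**Majorization** (Bhatia, 1997, Chapter II). If two positive nonincreasing sequences satisfy $\prod_{i\le k}s_i\le\prod_{i\le k}s_i'$ for all $k\le m$, then $\sum_{i\le m}s_i\le\sum_{i\le m}s_i'$.

**Martingale moments** (Pinelis, 1994, Theorem 4.1). There is an absolute $C_0$ such that, for real martingale differences $X_s$ and $p\ge2$,

$$\Big\|\sum_sX_s\Big\|_p\le C_0\Big(\sqrt p\,\Big\|\sum_s\mathbb E_{s-1}X_s^2\Big\|_{p/2}^{1/2}+p\,\big\|\max_s|X_s|\big\|_p\Big).\tag{A.2}$$

**Stability** (Shalev-Shwartz and Ben-David, 2014, Corollary 13.9). For a convex 1-Lipschitz loss and inputs in the unit ball, suitable equal weights in (2.2) give $\mathbb EL(w_c)-L_B\le B\sqrt{8/n}$.

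## Appendix B. Technical proofs

### B.1 Proof of Lemma 1

Let $w'$ be the projection of $w$ on the cone generated by the $z_i$. Then $\langle w',z_i\rangle\ge\langle w,z_i\rangle$ for all $i$, and $\|w'\|<\|w\|$ unless $w'=w$. Since $\ell$ is nonincreasing, a point outside the cone cannot solve (2.2) or (2.3).

For the converse, the weights (2.4) make the gradient of the strictly convex objective (2.2) vanish at $w$. ∎

### B.2 Proof of Proposition 2

The upper bounds follow from stability. The equally weighted problem is the special case of (2.3) with $\gamma=0$ and linearly independent privileged features.

For the lower bound, let $x$ be uniform on orthonormal vectors $e_1,\dots,e_k$, with $k\le n$. Let $P(y=1\mid e_j)=(1+s_j\varepsilon)/2$, where $\varepsilon=\frac14\sqrt{k/n}$ and the $s_j$ are independent uniform signs.

Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $3n\varepsilon^2/k=3/16$. By Pinsker's inequality, any learner $f$ has $s_jf(e_j)\le0$ with probability at least $1/4$. On that event its conditional risk at $e_j$ is at least $\ell(0)$, by Jensen's inequality.

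For $\ell_\delta$, take $k=\lfloor B^2\rfloor$. The conditional minimizers lie in $[-1,1]$ and improve on $\ell(0)$ by at least $(1-2\delta)\varepsilon$.

For the logistic loss, take $k=\lfloor B\sqrt n\rfloor$. The conditional minimizers have absolute value at most $3\varepsilon$ and improve on $\ell(0)$ by at least $\varepsilon^2/2$.

In both cases they form a vector of norm at most $B$, and the expected excess risk is $\gtrsim B/\sqrt n$. ∎

### B.3 Proof of Lemma 3

The first claim is the optimality condition $\nabla L(u)=-\lambda u$. Write $u=\|u\|v$ with $\|v\|=1$, and set $T=\mathbb E[z\otimes z]+v\otimes v$. Smoothness and the optimality of $u$ give

$$L(u+\sigma d)\le L(u)-\lambda\sigma\langle u,d\rangle+\beta\sigma^{1+\nu}\,\mathbb E|\langle d,z\rangle|^{1+\nu},$$

$$L(u)\le L_B+\tfrac\lambda2B^2-\tfrac\lambda2\|u\|^2.$$

Now use $-\sigma\langle u,d\rangle\le\frac12\|u\|^2+\frac12\sigma^2\langle v,d\rangle^2$ and $|s|^{1+\nu}\le1+s^2$. This yields

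$$L(u+\sigma d)-L_B\le\tfrac\lambda2B^2+\tfrac\lambda2\sigma^2\|d\|_T^2+\beta\sigma^{1+\nu}\big(1+\|d\|_T^2\big).$$

By (3.1), $\sigma=(B^2/N)^{1/(2+\nu)}\le1$. Hence $\lambda\sigma^2\le\lambda B^2=\sigma^{1+\nu}=(B^2/N)^\theta$, and the claim follows. The assumption on the slope at $0$ was not used. ∎

### B.4 Proof of Theorem 4

We first bound the diagonal of a diagonally dominant matrix that factors through $T^{1/2}$.

**Lemma 11.** Let $M_{ij}=\langle v_i,T^{1/2}v_j'\rangle$ be a finite square matrix, with $v_i,v_j'$ in the unit ball. Suppose that there are $p_j>0$ such that $\sum_{j\ne i}p_j|M_{ij}|\le p_iM_{ii}$ for all $i$. Then $\sum_iM_{ii}^2\le32\operatorname{tr}T$.

*Proof.* Discard the indices with $M_{ii}=0$, and put $Q_{ij}=p_jM_{ij}/(p_iM_{ii})$. Select each index independently with probability $1/4$. Keep a selected index $i$ if the sum of $|Q_{ij}|$ over the other selected indices is at most $1/2$.

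By Markov's inequality, each index is kept with probability at least $1/8$. Fix an outcome in which the kept indices carry at least one eighth of $\sum_iM_{ii}^2$. Number them $1,\dots,m$ in nonincreasing order of $M_{ii}$.

For $k\le m$, the leading $k\times k$ block of $Q$ has unit diagonal and off-diagonal absolute row sums at most $1/2$. By Gershgorin's theorem, its determinant has modulus at least $2^{-k}$. This determinant equals that of the corresponding block of $M$, divided by $\prod_{i\le k}M_{ii}$. Thus (A.1) gives

$$\prod_{i\le k}M_{ii}^2\le\prod_{i\le k}4\tau_i\qquad(k\le m).$$

By majorization, $\sum_{i\le m}M_{ii}^2\le4\operatorname{tr}T$. ∎

We now prove the theorem. By scaling, assume $\operatorname{tr}T=1$. Put $h_i=T^{1/2}(g_i-\mu)$, and let $q=\sum_jp_jh_j$ be the point of least norm in the convex hull of the $h_j$. We must bound $E_n=\mathbb E\|q\|^2$.

**Leaving one point out.** For $n\ge2$, let $q_i$ be the point of least norm when $h_i$ is omitted. Put $d_i=q_i-q$ and $D_i=\|q_i\|^2-\|q\|^2$. The optimality conditions are

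$$\langle q,h_j-q\rangle\ge0\ \text{ for all }j,\qquad\langle q_i,h_j-q_i\rangle\ge0\ \text{ for }j\ne i.$$

The first is an equality on $J=\{j:p_j>0\}$. It also implies $\langle q,d_i\rangle\ge0$, and hence

$$\|d_i\|^2\le\langle q_i,d_i\rangle\le D_i.\tag{B.1}$$

Let $I=\{i:d_i\ne0\}$, which is a subset of $J$. For $i\in I$ and $j\in J$, define $M_{ij}=\langle d_i,q-h_j\rangle/\|d_i\|$. Since $\langle q,q-h_j\rangle=0$,

$$\|d_i\|M_{ij}=\langle q_i,q_i-h_j\rangle-\langle q_i,d_i\rangle.\tag{B.2}$$

Thus $M_{ij}\le0$ for $j\ne i$. Also $\sum_{j\in J}p_jM_{ij}=0$. The block of $M$ indexed by $I$ therefore satisfies the dominance condition of Lemma 11.

Each $q-h_j$ is the image under $T^{1/2}$ of a vector of norm at most $2$. Applying the lemma to $M/2$ gives $\sum_{i\in I}M_{ii}^2\le128$.

**A recursion.** For $i\notin I$ we have $\langle q_i,q_i-h_i\rangle\le0$. For $i\in I$, use (B.2) with $j=i$, and then (B.1). The Cauchy–Schwarz inequality gives

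$$\sum_{i=1}^n\langle q_i,q_i-h_i\rangle\le\Big(128\sum_iD_i\Big)^{1/2}+\sum_iD_i.$$

The vector $h_i$ is centered and independent of $q_i$, so the left side has expectation $nE_{n-1}$. Moreover, $\mathbb ED_i=E_{n-1}-E_n$. By Jensen's inequality, $nE_n\le\sqrt{128\,n(E_{n-1}-E_n)}$, that is,

$$E_{n-1}\ge E_n+nE_n^2/128.$$

For $n\le3$ the theorem follows from $E_n\le4$. If $n\ge4$ were the first index at which it fails, then

$$E_{n-1}>\frac{512}{(n+1)^2}\Big(1+\frac{4n}{(n+1)^2}\Big)\ge\frac{512}{n^2},$$

because $4n^3\ge(2n+1)(n+1)^2$. This is a contradiction. ∎

### B.5 Proof of Theorem 5

Take $N=n$ in Lemma 3. The vectors $g_i=a(\langle u,z_i\rangle)z_i$ lie in the unit ball and have mean $\lambda u$. Let $g$ be a point of their convex hull nearest to $\lambda u$ in $\|\cdot\|_T$.

Put $w=g/\lambda$. Then $w=u+\sigma d$ with $d=n(g-\lambda u)$, and Theorem 4 gives $\mathbb E\|d\|_T^2\le1024$. Lemma 3 now gives the stated bound for $w$.

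The vector $w$ is a nonnegative combination of the $z_i$. If $\ell$ is strictly decreasing, convexity implies $a>0$ everywhere. Lemma 1 then shows that $w$ is a WSVM solution. ∎

### B.6 Proof of Theorem 6

**The distribution.** Let $g,h,e_1,\dots,e_{2n}$ be orthonormal, and let $\bar e$ be the average of the $e_j$. For $0<\varepsilon\le1$, put

$$z^0=-\tfrac12(h+\bar e),\qquad z^j=\tfrac12(h+\varepsilon g+e_j)\quad(1\le j\le2n).$$

These vectors lie in the unit ball, and

$$z^0+\frac1{2n}\sum_{j\ge1}z^j=\frac\varepsilon2g.\tag{B.3}$$

Let $-a_1<0$ be the right derivative of $\ell$ at $-t_0$. Choose $\pi\in(0,1)$ so that $A:=\pi a_0=(1-\pi)a_1$. Give $z^0$ probability $1-\pi$, and each other $z^j$ probability $\pi/(2n)$.

Let $y$ be an independent uniform sign and $x=yz$. By Jensen's inequality, adding an offset to a predictor cannot reduce its risk. Write $L_0=\pi\ell(t_0)+(1-\pi)\ell(-t_0)$.

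**The comparator.** The vector $(2t_0-\varepsilon B/2)h+(B/2)g$ has norm at most $B$. Its margin is $t_0$ on each $z^j$ with $j\ge1$, and $-t_0+\varepsilon B/4$ on $z^0$. If $\varepsilon B$ is below a constant depending on $\ell$, it follows that

$$L_B\le L_0-A\varepsilon B/8.\tag{B.4}$$

**Short expansions.** Let $w=\sum_{j=0}^{2n}\alpha_jz^j$. Suppose that the nonzero coefficients with $j\ge1$ lie in a set $I$ of size $n$. Put $\bar\alpha=\frac1{2n}\sum_{j\ge1}\alpha_j$, so that $\langle w,g\rangle=\varepsilon n\bar\alpha$.

Define $\psi(r)=\ell(t_0+r)-\ell(t_0)+a_0r$. By (2.1) and convexity,

$$\psi(r)\ge\kappa|r|\min(|r|,r_0)^\nu\qquad\text{for all }r.$$

Using the supporting line of $\ell$ at $-t_0$, and then (B.3), we obtain

$$L(w)\ge L_0-\frac{A\varepsilon^2n\bar\alpha}{2}+\frac{\pi}{2n}\sum_{j\ge1}\psi\big(\langle w,z^j\rangle-t_0\big).\tag{B.5}$$

The argument of $\psi$ equals $s+\alpha_j/4$, where $s$ does not depend on $j$. Its average is $s+\bar\alpha/2$ on $I$ and $s$ on the complement. One of these two numbers has absolute value at least $r:=|\bar\alpha|/4$. Jensen's inequality on that half gives

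$$L(w)\ge L_0-2A\varepsilon^2nr+\tfrac12\pi\kappa\,r\min(r,r_0)^\nu.$$

Assume that $4A\varepsilon^2n\le\pi\kappa r_0^\nu$. If $\nu=0$, then $L(w)\ge L_0$. If $\nu>0$, the last two terms can have a negative sum only when $r^\nu<4A\varepsilon^2n/(\pi\kappa)$. Hence, with $K$ depending only on $\ell$,

$$L(w)\ge L_0-K(\varepsilon^2n)^{1+1/\nu}.\tag{B.6}$$

**Part 1.** Choose $\varepsilon B=\kappa_1(B^2/n)^\theta$, with $\kappa_1$ a small constant. Then

$$\varepsilon^2n=\kappa_1^2(B^2/n)^{\nu/(2+\nu)}\le\kappa_1^2,$$

so the smallness conditions above hold. For $\nu=0$, the claim follows from (B.4). For $\nu>0$, (B.4) and (B.6) give

$$L(w)-L_B\ge\big(A\kappa_1/8-K\kappa_1^{2+2/\nu}\big)(B^2/n)^\theta.$$

The coefficient is positive when $\kappa_1$ is small.

**Part 2.** The averages of $\langle w,e_j\rangle$ on $I$ and on its complement differ by $\bar\alpha$. Therefore $\|w\|^2\ge n\bar\alpha^2/2$. If $\|w\|\le B'$, then (B.5) gives $L(w)\ge L_0-A\varepsilon^2B'\sqrt n$.

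Take $\varepsilon=\kappa_1B/(B'\sqrt n)$, so that $\varepsilon B\le\kappa_1$. By (B.4),

$$L(w)-L_B\ge A(\kappa_1/8-\kappa_1^2)\,B^2/(B'\sqrt n).$$

**Every loss is 1-curved.** The loss is nonnegative and has negative slope at $0$, so it is not affine on some interval $[0,b]$. Let $\chi$ be its chord there. For small $\kappa>0$, the function $\ell(t)-\chi(t)+\kappa t(b-t)$ takes a negative value and vanishes at both endpoints. It therefore has an interior minimizer $t_0$.

Comparing its values at $t_0$ and $t_0+r$ gives (2.1) with $\nu=1$ and some real $a_0$. Since $\ell$ is nonincreasing, $a_0>0$. ∎

### B.7 Proof of Proposition 8

The point $w=0$, $\tilde w=0$, $\tilde b=\ell(0)$ is feasible in (2.3). Hence every SVM+ solution has unweighted empirical risk at most $\ell(0)$.

Let $x$ be a fixed unit vector, and let $P(y=1)=(1+\varepsilon)/2$ with $\varepsilon=1/(8\sqrt n)$. A predictor, with or without an offset, is then a single number $f$. The risk has a global minimizer in $[-1,1]$, so the excess risk is always nonnegative. Taking $f=1-2\delta$ shows that $L_B\le\ell(0)-(1-2\delta)\varepsilon$.

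For uniform labels, the label average $\bar y$ is negative with probability at least $1/4$. By Pinsker's inequality, under $P$ this probability is at least $1/4-\varepsilon\sqrt{n/2}\ge1/8$.

On that event, any $f>0$ has empirical risk at least $\ell(\bar yf)>\ell(0)$. So SVM+ returns some $f\le0$, whose risk is at least $\ell(\varepsilon f)\ge\ell(0)$. The expected excess risk is thus at least $(1-2\delta)\varepsilon/8$. ∎

### B.8 Proof of Theorem 9

**Part 1.** Let $w^k$ be the least-norm solution of $\langle w,x_i\rangle=\langle w^\star,x_i\rangle$ for $i\le k$. It is the projection of $w^\star$ on the span of those inputs. For $d_k=w^\star-w^k$, Pythagoras' theorem gives

$$\|d_k\|^2-\|d_{k+1}\|^2\ge\langle d_k,x_{k+1}\rangle^2.$$

Choose $k$ uniformly from $\{0,\dots,n-1\}$. Telescoping and independence give $\mathbb E\langle d_k,x\rangle^2\le B^2/n$ for a fresh input $x$. Since $\nabla L(w^\star)=0$ and $\ell''\le1/4$, the expected excess risk of $w^k$ is at most $B^2/(8n)$.

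**Part 2.** Use the distribution of Section B.6 with $\nu=1$, $t_0=0$, $\pi=1/2$ and $\varepsilon B=\kappa_1(B^2/n)^{2/3}$. Denote its risk by $L^\circ$.

Put $b=B/2\ge1$, and mix in the point $z^*=-g/b$ with a probability $q$ chosen below. The new risk is

$$L(w)=(1-q)L^\circ(w)+q\,\ell(-\langle w,g\rangle/b).$$

By (B.3) and Jensen's inequality, its minimum subject to $\langle w,g\rangle=s$ is

$$G(s)=(1-q)\,\ell(\varepsilon s/4)+q\,\ell(-s/b).$$

This minimum is attained at $w=sg-(\varepsilon s/2)h$.

Choose $q$ so that $G'(b)=0$, that is,

$$\frac q{1-q}=\frac{\varepsilon b}{4}\cdot\frac{a(\varepsilon b/4)}{a(-1)}.$$

Since $\varepsilon b\le1$, we have $q\asymp\varepsilon B$. The vector $w^\star=bg-(\varepsilon b/2)h$ is a global minimizer of $L$ and has norm at most $B$. Subtracting from each summand of $G$ its tangent at $b$ gives

$$G(0)-G(b)\ge q\big[\ell(0)-\ell(-1)-\ell'(-1)\big]\gtrsim\varepsilon B.\tag{B.7}$$

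By Lemma 1, a WSVM or SVM+ solution has the form $w=w'+\alpha_*z^*$. Here $\alpha_*\ge0$, and $w'$ uses at most $n$ of the $z^j$. Since $\langle z^*,z^j\rangle\le0$ for all $j$, (B.6) gives

$$L^\circ(w)\ge L^\circ(w')\ge\ell(0)-K(\varepsilon^2n)^2.$$

If $\langle w,g\rangle\ge0$, the loss on $z^*$ is at least $\ell(0)$, so $L(w)\ge G(0)-K(\varepsilon^2n)^2$. If $\langle w,g\rangle<0$, then $L(w)\ge G(\langle w,g\rangle)\ge G(0)$, by convexity.

Finally, $(\varepsilon^2n)^2=\kappa_1^3\,\varepsilon B$. For small $\kappa_1$, (B.7) proves the claim. ∎

### B.9 Proof of Theorem 10

If $N<B^2$, the excess risk is at most $\ell(0)$ and the claim is immediate. Assume $N\ge B^2$.

**The modified loss.** The function $\bar a$ is nonincreasing, takes values in $[0,1]$, and is $\nu$-Hölder with constant $2\beta$. Hence Lemma 3 applies to $\bar\ell$.

If $t_*<\infty$, then $a(t)\le\beta[t_*-t]_+^\nu$, so $\bar a=a$ outside $[t_*-2\sigma,t_*]$. In all cases,

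$$0\le\bar\ell-\ell\le4\beta\sigma^{1+\nu}=4\beta(B^2/N)^\theta.\tag{B.8}$$

**The error recursion.** Put $d_t=(w_t-\frac tnu)/\sigma$, so that $r_t=\langle d_{t-1},z_t\rangle$. Define

$$F(d,z)=\bar a(\langle u,z\rangle)(1-\langle d,z\rangle)z,\qquad H=\mathbb E[\bar a(\langle u,z\rangle)\,z\otimes z].$$

Then $0\preceq H\preceq I$ and $\mathbb E_zF(d,z)=\lambda u-Hd$. Since $\lambda n\sigma=1/\eta$, the update (5.1) becomes

$$d_t=(I-\eta H)d_{t-1}+\eta\zeta_t,\qquad\zeta_t=F(d_{t-1},z_t)-\mathbb E_zF(d_{t-1},z).$$

For a fixed $v$ in the unit ball, let $v_s=(I-\eta H)^{t-s}v$ and $X_s=\langle v_s,\zeta_s\rangle$. Then

$$\langle d_t,v\rangle=\eta\sum_{s\le t}X_s,\qquad\|v_s\|\le1,\qquad\sum_{s\le t}\|v_s\|_H^2\le1/\eta.$$

The last inequality follows by summing a geometric series in each eigenspace of $H$.

**A moment bound.** Fix an index $i$ and condition on the value of $z_i$. We claim that, under this conditional law,

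$$\|\langle d_t,v\rangle\|_p\le1/\mathrm e\qquad\text{for all }t\le n\text{ and all fixed }\|v\|\le1.\tag{B.9}$$

The case $t=0$ is trivial. Suppose the claim holds before time $t$. Then $\|1-\langle d_{s-1},z\rangle\|_p\le2$ for all $s\le t$ and every fixed $z$ in the unit ball. In particular, if $i\le t$, then $\|X_i\|_p\le4$.

The terms with $s\ne i$ are martingale differences, and for them $z_s$ is independent of $d_{s-1}$. Minkowski's inequality and $\bar a^2\le\bar a$ give

$$\Big\|\sum_{s\ne i}\mathbb E_{s-1}X_s^2\Big\|_{p/2}\le4\sum_s\|v_s\|_H^2\le4/\eta.$$

Since $p\ge2$, we also have

$$\mathbb E|X_s|^p\le2^p\,\mathbb E|\langle v_s,F(d_{s-1},z_s)\rangle|^p\le4^p\|v_s\|_H^2.$$

Thus $\|\max_{s\ne i}|X_s|\|_p\le4\eta^{-1/p}$.

Now apply (A.2). Since $p\eta=\kappa_0$ and $\eta^{-1/p}\le2\kappa_0^{-1/2}$,

$$\|\langle d_t,v\rangle\|_p\le4\eta+C_0\big(2\sqrt{p\eta}+4p\eta\cdot\eta^{-1/p}\big)\le(4+10C_0)\sqrt{\kappa_0}.$$

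A small absolute $\kappa_0$ completes the induction.

**The weights are valid.** Apply (B.9) with $v=z_i$ at times $i-1$ and $n$. By Markov's inequality and a union bound, with probability at least $1-2n\mathrm e^{-p}\ge1-1/n$,

$$r_i<1\quad\text{and}\quad\langle d_n,z_i\rangle<1\qquad\text{for all }i.$$

On this event all $\alpha_i\ge0$. If $\alpha_i>0$, then $m_i<t_*-\sigma$, and so

$$\langle w_n,z_i\rangle=m_i+\sigma\langle d_n,z_i\rangle<t_*.$$

Lemma 1 applies and gives $w_c=w_n=u+\sigma d_n$.

**The risk.** Integrating over $z_i$ shows that (B.9) also holds unconditionally. Summing over the eigenvectors of the operator $T$ of Lemma 3 gives $\mathbb E\|d_n\|_T^2\le2/\mathrm e^2\le1$.

By Lemma 3 for $\bar\ell$ and by (B.8),

$$L(w_n)-L_B\le\big[(1+2\beta)(1+\|d_n\|_T^2)+4\beta\big](B^2/N)^\theta.$$

The right side is nonnegative. The fallback $c=0$ occurs with probability at most $1/n$ and has excess risk at most $\ell(0)$. Therefore

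$$\mathbb EL(w_c)-L_B\le(2+8\beta)(B^2/N)^\theta+\ell(0)/n.$$

Since $N=\kappa_0n/(2\log(\mathrm en))$, the theorem follows. ∎
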